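# One noisy measurement per curve recovers the graph of a functional structural equation model with saturating effects

Claude

*Autonomous unpublished manuscript*

**Abstract**

Existing guarantees for nonlinear functional structural equation models concern fully observed curves. We study the opposite extreme, in which each curve is measured once, at a random time and with error. The regression operators are then unidentifiable in general. We show that the directed acyclic graph is nevertheless identifiable when the effects are additive, bounded and continuous, and saturate as the parent is driven to extreme values. Radial basis kernel models have this property. If the error functions have full support and light tails, one measurement on each of two curves determines whether a direct edge joins them, even with hidden confounders and mediators. We then give an estimator that runs in polynomial time. It recovers a graph on $p$ curves from $(2/\beta)^C\log p$ subjects, where $\beta$ is a lower bound on the edge strengths. This guarantee assumes sub-Gaussian errors, saturation at a Gaussian rate, a Hölder condition in time, and a bounded number of parents per node, all recorded. Finally, we prove that for general bounded smooth effects, no fixed number of measurements per curve need reveal more than the set of root nodes.

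**KEYWORDS**
directed acyclic graph, exponential tilting, hidden variable, identifiability, sparse functional data, structural equation model

## 1 | INTRODUCTION

Lee and Li (2022) proposed a structural equation model (SEM) whose nodes are random functions. Each function is a sum of nonlinear effects of its parents and an independent Gaussian error. They estimate the directed acyclic graph (DAG) by regressing functions on functions, and their theory treats the curves as fully observed. In many studies, however, each curve is seen at only a few noisy time points (Yao et al., 2005). Pooling subjects still recovers means and covariances, because these depend on one or two time points at once. A nonlinear effect depends on the whole parent curve, and in general no amount of pooling recovers it. It is therefore natural to ask how many measurements per curve are needed to learn the directional relations.

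In this article, we show that one is enough, provided the effects saturate. Roughly, this means that the effect of a parent settles to a constant when one value of the parent curve is pushed far out. We prove three results.

1. For saturating effects and light-tailed errors of full support, an explicit formula identifies each direct edge from one noisy value of each endpoint (Theorem 1). All other nodes may be unrecorded, and the errors need not be Gaussian.
2. Some restriction on the effects is necessary. With bounded smooth effects and Gaussian errors, all DAGs with the same roots can generate the same law for $m$ measurements per curve, however large the fixed number $m$ is (Theorem 2).
3. Under quantitative saturation and tail conditions, with boundedly many parents per node and all of them recorded, an explicit algorithm recovers the DAG (Theorem 3). The number of subjects is logarithmic in the number of curves and polynomial in the inverse edge strength.

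The method rests on reweighting subjects by the exponential of one measurement. This pushes the measured curve outwards and freezes its outgoing effects, much as an intervention would. It also changes the distribution of the curve's ancestors, which an intervention would not do. The two responses can be told apart. The first is complete at a faster than exponential rate. The second is a ratio of Laplace transforms on a bounded interval, and it cannot level off that quickly unless it was nearly constant from the start.

Our work relates to three lines of research. The first is the additive noise model for variables and vectors (Hoyer et al., 2009; Peters et al., 2014; Bühlmann et al., 2014; Göbler et al., 2025), including polynomial-time learning under conditions on the residual variances (Gao et al., 2020). These results use the residual of a node given its parents. That residual cannot be formed from sparse measurements.

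The second is DAG learning for random functions, reviewed by Ni (2026). Lee et al. (2024) extend the PC algorithm, and Yang et al. (2024) treat linear non-Gaussian models. Zhou et al. (2023) and Roy et al. (2023) allow noisy discrete measurements, in linear non-Gaussian models with a finite-dimensional causal representation. Li and Tan (2026) allow nonlinear effects and non-Gaussian errors under an ordering condition on conditional covariances, and prove consistency for fully observed curves. We know of no published result that identifies a nonlinear, infinite-dimensional functional DAG from a bounded number of measurements per curve.

The third concerns tails and hidden variables. The idea of identification at infinity comes from econometrics (Chamberlain, 1986; Heckman, 1990), and Kitamura and Laage (2018) use the growth of moment generating functions to identify mixtures. Gnecco et al. (2021) obtain causal orders from extremes in heavy-tailed linear models. For additive models with hidden variables, Maeda and Shimizu (2021) and Pham et al. (2026) identify edges under graphical conditions on the hidden paths. Theorem 1 needs no graphical condition, but it restricts the effects instead.

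Section 2 introduces the model. Section 3 studies identifiability, Section 4 develops the estimator, and Section 5 gives its theory. Section 6 discusses the scope of the results. The proofs are in the Appendix.

## 2 | MODEL

We begin with an example showing why regression fails on sparse data. We then define the model and the saturation property, and verify that property for the main families of effects.

Let $\mathcal H$ be a reproducing kernel Hilbert space (RKHS) on $[0,1]$ with a continuous kernel $K$. Assume that $K(t,t)\le 1$ for all $t$ and that $K(t,t)>0$ on $(0,1)$. Write $K_t=K(\cdot,t)$, $\|\cdot\|$ for the norm of $\mathcal H$, and $|\cdot|_2$ for the norm of $L^2[0,1]$. Both $|x(t)|$ and $|x|_2$ are at most $\|x\|$. A node is not counted among its own descendants.

**Example 1** Take $K(t,t')=\min(t,t')$. The Faber–Schauder functions form an orthonormal basis $\{\phi_l\}$ of $\mathcal H$, with $\phi_0(t)=t$. This basis contains arbitrarily large *disjoint families*, in which at most one member is nonzero at any given time. Let the errors be independent copies of

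$$\varepsilon=\sum_l\lambda_l^{1/2}z_l\phi_l,\qquad \lambda_l>0,\quad \sum_l\lambda_l<\infty, \tag{1}$$

with independent standard normal scores $z_l$. For a disjoint family $\mathcal D$ of size $m+1$, put

$$f(x)=e^{-\gamma\|x\|^2}\Big\{\prod_{\phi\in\mathcal D}\langle x,\phi\rangle\Big\}\phi_0,\qquad X_1=\varepsilon_1,\quad X_2=f(X_1)+\varepsilon_2 .$$

The scalar factor of $f$ belongs to the RKHS of the radial basis kernel $\kappa(x,y)=\exp(-\gamma\|x-y\|^2)$.

Given any $m$ times, some member of $\mathcal D$ vanishes at all of them. Changing the sign of its score preserves the law of $X_1$, its norm and its $m$ values, and changes the sign of $f(X_1)$. Hence $f$ and $-f$ cannot be distinguished from $m$ measurements per curve. Moreover, the regression of $X_2$ on any $m$ values of $X_1$ is zero. Our results nevertheless recover the edge $1\to2$ from one measurement per curve.

**Definition 1** Random elements $(X_i)_{i\in\mathtt V}$ of $\mathcal H$ follow a *bounded functional SEM* with respect to a finite DAG if

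$$X_i=F_i+\varepsilon_i,\qquad F_i=\sum_{j\in\mathrm{pa}(i)}f_{ij}(X_j). \tag{2}$$

Here the effects $f_{ij}:\mathcal H\to\mathcal H$ are bounded, continuous and nonconstant. The errors are independent, and $Ee^{u\varepsilon_i(t)}<\infty$ for all real $u$ and all $t$.

We set $f_{ij}=0$ for non-edges, and fix a bound $b\ge\max_i\sum_j\sup_x\|f_{ij}(x)\|$. A subset $\mathtt O\subseteq\mathtt V$ of $p\ge2$ nodes is recorded. Each subject provides

$$(T_i,W_i)_{i\in\mathtt O},\qquad W_i=X_i(T_i)+e_i, \tag{3}$$

where $T_i$ is uniform on $[0,1]$. The times $T_i$, the measurement errors $e_i$ and the errors $\varepsilon_i$ are mutually independent. The error distributions are unknown and may vary with $i$.

Let $\varepsilon_j^{t,u}$ have the law of $\varepsilon_j$ reweighted by the density $e^{u\varepsilon_j(t)}/Ee^{u\varepsilon_j(t)}$. For a Gaussian error with covariance operator $\Gamma_j$, this is the law of $\varepsilon_j+u\Gamma_jK_t$.

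**Definition 2** The edge $j\to i$ *saturates at $t$* if there is $\mu_{ij}\in\mathcal H$ such that, for every $\tau>0$,

$$u^{-1}\log\sup_{\|y\|\le b}P\{\|f_{ij}(y+\varepsilon_j^{t,u})-\mu_{ij}\|>\tau\}\to-\infty\quad\text{as }u\to\infty .$$

It saturates at $t$ *at a Gaussian rate*, with constants $A,c>0$, if

$$\sup_{\|y\|\le b}E\|f_{ij}(y+\varepsilon_j^{t,u})-\mu_{ij}\|^2\le e^{-cu^2}\quad\text{for all }u\ge A. \tag{4}$$

**Proposition 1**

*(a) If $f_{ij}(x)\to0$ as $\|x\|\to\infty$, and $\varepsilon_j(t)$ is unbounded above, then the edge saturates at $t$.*

*(b) Let $A_0,c_0>0$. If $\|f_{ij}(x)\|\le A_0e^{-c_0\|x\|^2}$ for all $x$, and $Ee^{u\varepsilon_j(t)}\ge e^{c_0u^2}$ for $u\ge A_0$, then (4) holds with constants depending only on $A_0,c_0,b$.*

*(c) Suppose $f_{ij}(x)=g\{\sigma(\langle w_1,x\rangle+a_1),\ldots,\sigma(\langle w_q,x\rangle+a_q)\}$, where $g$ and $\sigma$ are continuous and $\sigma$ has finite limits at $\pm\infty$. If $\varepsilon_j$ is centred Gaussian and $\mathrm{cov}\{\langle w_l,\varepsilon_j\rangle,\varepsilon_j(t)\}\neq0$ for all $l$, then the edge saturates at $t$. The rate is Gaussian if $g$ is Lipschitz and $\sigma$ is the normal distribution function.*

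Part (c) covers neural networks with a sigmoidal first layer. Parts (a) and (b) cover the radial basis model of Lee and Li (2022). In that model the errors are centred Gaussian and $f_{ij}(x)=B_{ij}^*\kappa(\cdot,x)$, where $B_{ij}$ is a Hilbert–Schmidt operator from $\mathcal H$ to the RKHS of $\kappa$.

Their Assumptions 1, 3 and 4 state that $E\|X_i\|^2\le m_0$, that each node has at most $d$ parents, and that a range condition holds. The range condition gives

$$\langle f_{ij}(x),g\rangle=w_{ij}\sum_{k\in\mathrm{pa}(i)}E\{\kappa(x,X_j)(H_{ik}g)(X_k)\},\qquad g\in\mathcal H, \tag{5}$$

for weights $0<w_{ij}\le1$ and operators $H_{ik}$ with Hilbert–Schmidt norm at most $c_H$.

**Proposition 2** *Consider the model of Lee and Li (2022) with the radial basis kernel.*

*(a) It is a bounded functional SEM, and each edge $j\to i$ saturates at every $t$ with $\mathrm{var}\,\varepsilon_j(t)>0$.*

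*(b) Under their Assumptions 1, 3 and 4, one may take $b=d^2c_H$, and $E\exp\{\|\varepsilon_j\|^2/(4m_0)\}\le\sqrt2$. If also $\mathrm{var}\,\varepsilon_j(t)\ge v_0>0$, then (4) holds with constants depending only on $\gamma,m_0,d,c_H,v_0$.*

## 3 | IDENTIFIABILITY

We first derive a formula for the size of a direct effect. We then show what can happen without saturation.

### 3.1 | A formula for the direct edges

For $i\ne j$ and times $t,t'$, define

$$D(a,u)=\log\frac{E\exp\{aX_i(t)+uX_j(t')\}}{E\exp\{aX_i(t)\}\,E\exp\{uX_j(t')\}},\qquad \mathrm{osc}_{ij}(t)=\sup_xf_{ij}(x)(t)-\inf_xf_{ij}(x)(t).$$

The members of $\mathcal H$ are continuous. Hence $j\to i$ is an edge exactly when $\mathrm{osc}_{ij}$ is positive on a set of positive measure.

**Assumption 1** The law of each $\varepsilon_i$ has full support in $\mathcal H$.

For Gaussian errors, this says that the covariance operators are injective.

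**Theorem 1** *Consider a bounded functional SEM satisfying Assumption 1.*

*(a) If every edge leaving $j$ saturates at $t'$, then for every $i\ne j$ and every $t$,*

$$\mathrm{osc}_{ij}(t)=-\lim_{\eta\downarrow0}\ \limsup_{a\to\infty}\frac{D(a,\eta a)+D(-a,\eta a)}{a}. \tag{6}$$

*(b) Consider two such models in which every edge saturates at almost every time. They may have different unrecorded nodes and arbitrary measurement error distributions. If they give the same law to $(T_i,W_i,T_j,W_j)$, then $j\to i$ is an edge in both or in neither.*

Formula (6) isolates the direct effect of $j$ on $i$. Paths through other nodes and common causes contribute nothing to the limit, so no adjustment set is needed.

In comparison, Theorem 1 of Lee and Li (2022) identifies the order from complete curves when the errors are Gaussian, all nodes are recorded, and the effects act through finite-dimensional subspaces. For saturating effects and errors of full support, Theorem 1 above needs none of these conditions.

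### 3.2 | Effects that need not saturate

**Theorem 2** *Let $\mathcal H$ and the errors be as in Example 1, and fix $p$ and $m$. To every DAG on $p$ nodes one can assign a bounded functional SEM with the following properties. The effects depend on finitely many scores and have bounded derivatives of all orders. For any choice of $m$ times on each curve, the joint law of the $pm$ values depends on the DAG only through its set of roots.*

For instance, $1\to2\to3$ and $1\to3\to2$ can be indistinguishable, although every node is recorded and there is no measurement error. Nonlinearity and Gaussian errors, the usual sources of identifiability, therefore do not suffice under sparse sampling.

## 4 | ESTIMATION

The limit in (6) comes with no rate. We now develop a different procedure, which freezes all candidate parents at once and needs only a moderate amount of reweighting.

### 4.1 | Tilted moments

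Fix a time $t_0\in(0,1)$, a degree bound $d\ge1$ and a tuning parameter $s\ge1$. For $i\in\mathtt O$, let $\Theta_i$ be the set of $\theta\in[0,2s]^{\mathtt O}$ that have $\theta_i=0$ and at most $2d$ nonzero entries. Put $W_k^0=X_k(t_0)+e_k$, and define

$$\Psi_i=(W_i^2,\ W_iK_{T_i})\in\mathbb R\oplus\mathcal H,\qquad m_i(\theta)=\frac{E\{\Psi_i\exp(\theta\cdot W^0)\}}{E\exp(\theta\cdot W^0)}.$$

Given $n$ independent subjects, indexed by $r$, and a bandwidth $h$, we estimate $m_i(\theta)$ by

$$\widehat m_i(\theta)=\frac{\sum_r\omega_r\Psi_{ri}}{\sum_r\omega_r},\qquad \omega_r=e^{\theta\cdot W_r}\,\mathbf 1\{(1+\|\Psi_{ri}\|)e^{\theta\cdot W_r}\le h^{-1}\}\prod_{k:\theta_k>0}\mathbf 1\{t_0\le T_{rk}\le t_0+h\}.$$

The estimate is zero if all weights vanish. Writing $1_S$ for the indicator vector of $S$, define

$$J_i(S,j)=\|\widehat m_i(s1_{S\setminus\{j\}})-\widehat m_i(s1_S)\|,\qquad j\in S.$$

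This measures the change at node $i$ when $j$ is released while the rest of $S$ stays frozen.

### 4.2 | Algorithm

With $c$ as in (4), set

$$\rho=e^{-cs^2/20},\qquad N=\lceil cs^2/20\rceil,\qquad u_l=s(1+l/N),\quad l=0,\ldots,N.$$

For each $i\in\mathtt O$, carry out the following steps.

**Step 1.** Call a set $S\subseteq\mathtt O\setminus\{i\}$ with $|S|\le d$ *admissible* if every $j\in S$ satisfies

$$\max_l\|\widehat m_i(s1_{S\setminus\{j\}}+u_l1_{\{j\}})-\widehat m_i(s1_S)\|\le\rho^6\quad\text{and}\quad J_i(S,j)\ge\rho^2. \tag{7}$$

The empty set is admissible.

**Step 2.** Start with $\widehat S=\emptyset$ and pass once through the admissible sets, in any order. On reaching $S$, replace $\widehat S$ by $S$ if $J_i(\widehat S\cup S,j)\ge\rho^2$ for some $j\in S\setminus\widehat S$.

**Step 3.** Return $\widehat{\mathrm{pa}}(i)=\widehat S$.

Condition (7) asks that pushing $j$ further changes almost nothing, whereas releasing it makes a difference. Each norm is computed from the Gram matrix of $K$ in $O(n^2)$ operations. For fixed $d$, the total cost is $O(Nn^2p^{d+1})$.

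## 5 | THEORY

We first bound the estimation error of the tilted moments. We then describe their behaviour at parents and at descendants, and combine these results to obtain graph recovery. Fix $A\ge1$ and $c,\beta\in(0,1]$.

**Assumption 2** For every $k\in\mathtt O$, the errors $\varepsilon_k$ and $e_k$ are centred, with $Ee^{c\|\varepsilon_k\|^2}\le A$ and $Ee^{ce_k^2}\le A$. Also, $\|K_t-K_{t_0}\|\le A|t-t_0|^c$ for all $t$.

Define the *strength* $\beta_{ij}$ of an edge by

$$\beta_{ij}^2=\operatorname{ess\,inf}V_{ij}(F_j),\qquad V_{ij}(y)=\int_0^1\mathrm{var}\{f_{ij}(y+\varepsilon_j)(t)\}\,dt .$$

Thus $\beta_{ij}^2$ is the smallest integrated variance of the effect, conditional on the parents of $j$.

**Assumption 3 (for node $i$)** Node $i$ has at most $d$ parents, all recorded. Each edge $j\to i$ satisfies (4) at $t_0$ and has $\beta_{ij}\ge\beta$.

The strength condition concerns one edge at a time, and permits cancellation between paths. In the radial basis model under Assumption 1, every edge has positive strength. Indeed, $V_{ij}$ is then continuous and positive, and $F_j$ takes values in a compact set.

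Throughout this section the model is a bounded functional SEM. The constants $s_0,C,C_1,C_2,C_3$ depend only on $d,b,A,c,t_0$.

### 5.1 | Concentration

**Lemma 1** *Under Assumption 2, there are $s_0$ and $C_1$ with the following property. If $s\ge s_0$, $h=e^{-C_1s^2}$ and $n\ge h^{-4d-4}$, then for all $i\in\mathtt O$ and $\theta\in\Theta_i$,*

$$P\{\|\widehat m_i(\theta)-m_i(\theta)\|>\rho^7\}\le\exp(-nh^{4d+4}/2).$$

### 5.2 | Parents and descendants

The next lemma shows that freezing all parents fixes the tilted moment, and that releasing one of them moves it.

**Lemma 2** *Suppose Assumption 2 holds, $i\in\mathtt O$ satisfies Assumption 3, $s\ge s_0$ and $\rho\le\beta^2$. There is $m_i^*\in\mathbb R\oplus\mathcal H$ such that the following holds for every $\theta\in\Theta_i$ whose support contains no descendant of $i$.*

*(a) If $\theta_k\ge s$ for all parents $k$, then $\|m_i(\theta)-m_i^*\|\le\rho^8$.*

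*(b) If $\theta_j=0$ for one parent $j$, and $\theta_k\ge s$ for the other parents, then $\|m_i(\theta)-m_i^*\|\ge2\rho^2$.*

The following lemma supplies the direction. A node that comes last in the directional order cannot imitate this behaviour.

**Lemma 3** *Suppose Assumption 2 holds and $s\ge s_0$. Let $i\in\mathtt O$ and $S\subseteq\mathtt O\setminus\{i\}$ with $|S|\le d$, and let $j\in S$ have no descendant in $S\cup\{i\}$. Then $g(u)=m_i(s1_{S\setminus\{j\}}+u1_{\{j\}})$ satisfies*

$$\|g(0)-g(s)\|\le\rho^{-3}\max_l\|g(u_l)-g(s)\|+\rho^3 .$$

The proof uses polynomial extrapolation of an analytic function, a classical device; see Demanet and Townsend (2019).

### 5.3 | Graph recovery

**Theorem 3** *Suppose Assumption 2 holds, and let $\delta\in(0,1)$. Take $h=e^{-C_1s^2}$, and suppose that*

$$s^2\ge\max\{s_0^2,\ 40c^{-1}\log(1/\beta)\},\qquad n\ge e^{C_2s^2}\log(p/\delta).$$

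*Then, with probability at least $1-\delta$, we have $\widehat{\mathrm{pa}}(i)=\mathrm{pa}(i)$ for every $i\in\mathtt O$ that satisfies Assumption 3. With the smallest permitted $s$, it suffices that*

$$n\ge(2/\beta)^{C_3}\log(p/\delta). \tag{8}$$

*In particular, if all nodes are recorded and satisfy Assumption 3, the entire DAG is recovered.*

One need not know $\beta$, since one may use the largest $s$ that the sample size permits. Proposition 2 gives the following consequence.

**Corollary 1** *Consider the radial basis model of Lee and Li (2022) under their Assumptions 1, 3 and 4, with all nodes measured as in (3). Suppose that $\mathrm{var}\,\varepsilon_k(t_0)\ge v_0>0$ for all $k$, that all edges have strength at least $\beta$, and that $K$ and the $e_k$ satisfy Assumption 2. Then the DAG is recovered with probability at least $1-\delta$ under (8), with $C_3$ independent of $p$, $\beta$ and $\delta$.*

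Theorem 6 of Lee and Li (2022) uses complete curves. It also requires a separation between the scores of true and false orders, and conditions on eigenvalues, neighbourhoods, correlations and irrepresentability. Corollary 1 needs none of these. It adds the variance bound $v_0$, and it measures edge strength by conditional variance where they use the Hilbert–Schmidt norm. Their theorem also estimates the regression operators, which we do not attempt.

The next result shows that both a logarithm of $p$ and a power of $1/\beta$ are needed in (8).

**Proposition 3** *Let $p\ge3$ and $\beta\in(0,1]$. There are $p-1$ models satisfying Assumptions 2 and 3 at all nodes, with constants free of $p$ and $\beta$, for which the following holds. Every estimator of the DAG, even one using complete curves, errs in one of these models with probability at least $1-(Cn\beta^2+\log2)/\log(p-1)$.*

## 6 | DISCUSSIONS

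We close with the role of unrecorded parents and the limits of the rate.

### 6.1 | Unrecorded parents

Theorem 1 allows unrecorded parents and Theorem 3 does not. Without further assumptions, this difference is unavoidable. Take errors as in (1), and put

$$f(x)=\tfrac12e^{-\|x\|^2}\phi_0,\qquad g(x)=\chi(\|x\|)\langle x,\phi_0\rangle\phi_0,$$

where $\chi$ is continuous, equals one on $[0,1]$ and vanishes beyond 2. Let $X_1=\varepsilon_1$, leave node 3 unrecorded, and compare

$$\begin{aligned}X_3&=f(X_1)+\tau\varepsilon_3, & X_2&=g(X_3)+\varepsilon_2;\\ X_3&=\tau\varepsilon_3, & X_2&=f(X_1)+g(X_3)+\varepsilon_2.\end{aligned}$$

Only the second model has the edge $1\to2$. Yet $(X_1,X_2)$ is the same in both on the event $\tau\|\varepsilon_3\|\le1/2$. The two laws differ for each $\tau>0$, but no fixed sample size separates them uniformly as $\tau\to0$.

### 6.2 | The exponent

We have not optimized $C_3$. The value given by the proof is large, and its optimal value remains open. The estimator also relies on the model being correct for subjects who lie on the order of $\sqrt{\log n}$ standard deviations from the mean. Theorem 3 establishes recovery at a polynomial rate, but we make no claim about performance at moderate sample sizes.

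## APPENDIX: PROOFS

### A.1 | Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Let $\Lambda(u)=\log Ee^{u\varepsilon_j(t)}$. For $u>0$ and $\|y\|\le b$,

$$P\{\varepsilon_j^{t,u}(t)\le r\}\le e^{ur-\Lambda(u)},\qquad \|y+\varepsilon_j^{t,u}\|\ge\varepsilon_j^{t,u}(t)-b.$$

In (a) we have $\Lambda(u)/u\to\infty$. Taking $r$ large and fixed gives the claim with $\mu_{ij}=0$.

In (b), take $r=c_0u/2$ and $\mu_{ij}=0$. For large $u$, the left side of (4) is at most $A_0^2e^{-c_0u^2/2}+A_0^2e^{-2c_0(c_0u/2-b)^2}$.

In (c), denote the covariances by $c_l$. The $l$th argument of $\sigma$ is distributed as $uc_l+\langle w_l,y+\varepsilon_j\rangle+a_l$. For large $u$, outside an event of probability at most $e^{-c'u^2}$, every argument has the sign of its $c_l$ and modulus at least $u|c_l|/2$. Here $c'>0$ is uniform in $y$. Let $\mu_{ij}$ be the value of $g$ at the corresponding limits of $\sigma$. Continuity of $g$ gives saturation. In the last case, the Lipschitz property and the normal tail bound give (4). ∎

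*Proof of Proposition 2.* (a) The map $x\mapsto\kappa(\cdot,x)$ is continuous and has norm one. It tends weakly to zero as $\|x\|\to\infty$, because $\kappa(x,y)\to0$ for each $y$. Since $B_{ij}^*$ is compact, $f_{ij}(x)\to0$ in norm. In particular, a nonzero effect is nonconstant. Now apply Proposition 1(a).

(b) By (5),

$$\|f_{ij}(x)\|\le dc_HE\kappa(x,X_j)\le dc_H\big[e^{-\gamma\|x\|^2/4}+P(\|X_j\|>\|x\|/2)\big].$$

The first inequality gives $b=d^2c_H$. The eigenvalues $\lambda_l$ of the covariance of $\varepsilon_j$ sum to at most $E\|X_j\|^2\le m_0$. Hence

$$Ee^{\|\varepsilon_j\|^2/(4m_0)}=\prod_l\{1-\lambda_l/(2m_0)\}^{-1/2}\le\sqrt2 .$$

Since $\|X_j\|\le b+\|\varepsilon_j\|$, Markov's inequality gives $\|f_{ij}(x)\|\le A_0e^{-c_0\|x\|^2}$. Finally, $\Lambda(u)\ge v_0u^2/2$, so Proposition 1(b) applies. ∎

### A.2 | Proof of Theorem 1

(a) Put $G=F_i(t)$. Let $Q_u$ be the measure under which $\varepsilon_j$ has the law of $\varepsilon_j^{t',u}$, the other errors keep their laws, and all errors remain independent.

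The error $\varepsilon_i$ is independent of $(G,\varepsilon_j)$, so its moment generating function cancels from $D$. Also $|F_j(t')|\le b$. Therefore, for $u\ge0$,

$$\big|D(a,u)-\log E_{Q_u}e^{aG}+\log Ee^{aG}\big|\le2bu. \tag{9}$$

Let $M_k=\sup_xf_{ik}(x)(t)$. The map from the errors to $(X_k)_{k\in\mathtt V}$ is a homeomorphism, so $(X_k)$ has full support. Hence the essential supremum of $G$ is $\sum_kM_k$, and

$$a^{-1}\log Ee^{aG}\to\sum_kM_k\quad\text{as }a\to\infty. \tag{10}$$

Set $\mu_{kj}=0$ for non-edges, and let $M=\mu_{ij}(t)+\sum_{k\ne j}M_k$. We claim that, for each $\eta>0$,

$$a^{-1}\log E_{Q_{\eta a}}e^{aG}\to M. \tag{11}$$

For the upper bound, fix $\tau>0$ and write

$$E_{Q_{\eta a}}e^{aG}\le e^{a(M+\tau)}+e^{ab}Q_{\eta a}\{\|f_{ij}(X_j)-\mu_{ij}\|>\tau\}.$$

Under $Q_u$, the input $F_j$ is independent of $\varepsilon_j$ and has norm at most $b$. By saturation, the last probability decays faster than every exponential in $a$.

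For the lower bound, note that $(X_k)_{k\ne j}$ solves the SEM on $\mathtt V\setminus\{j\}$ with errors $\varepsilon_k+f_{kj}(X_j)$. Under $Q_u$, each $f_{kj}(X_j)$ tends in probability to $\mu_{kj}$. By Slutsky's theorem and continuity, $(X_k)_{k\ne j}$ converges in law to the solution $(X_k^*)_{k\neq j}$ with errors $\varepsilon_k+\mu_{kj}$. This solution has full support.

Thus $G$ converges in law to $\mu_{ij}(t)+\sum_{k\ne j}f_{ik}(X_k^*)(t)$, whose essential supremum is $M$. The portmanteau theorem gives $\liminf_{u\to\infty}Q_u(G>M-\tau)>0$. This proves (11).

By (9)–(11), every limit point of $a^{-1}D(a,\eta a)$ is within $2b\eta$ of $\mu_{ij}(t)-\sup_xf_{ij}(x)(t)$. The same argument applied to $-G$ puts every limit point of $a^{-1}D(-a,\eta a)$ within $2b\eta$ of $\inf_xf_{ij}(x)(t)-\mu_{ij}(t)$. Add the two statements and let $\eta\downarrow0$.

(b) The observed law determines the conditional law of $(W_i,W_j)$ given $(T_i,T_j)=(t,t')$, for almost all $(t,t')$. Divide its characteristic function by the product of the two marginal characteristic functions. Near the origin all factors are nonzero, and those of $e_i$ and $e_j$ cancel. What remains is $\exp D$ at purely imaginary arguments.

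The function $D$ is holomorphic near the origin of $\mathbb C^2$ and real analytic on $\mathbb R^2$. These values therefore determine its Taylor series, and hence $D$ itself. By (a), the two models have the same $\mathrm{osc}_{ij}$ almost everywhere. ∎

### A.3 | Proof of Theorem 2

Choose a disjoint family $\{\phi_{irl}\}$ not containing $\phi_0$, indexed by $1\le i,r\le p$ and $0\le l\le m$. Let $\lambda_{irl}$ be the corresponding eigenvalues in (1), and let $\Phi$ be the standard normal distribution function. Define

$$z_{irl}(x)=\lambda_{irl}^{-1/2}\langle x,\phi_{irl}\rangle,\qquad \chi_{ir}(x)=\cos\Big[2\pi\sum_{l=0}^m\Phi\{z_{irl}(x)\}\Big].$$

Modular sums are a classical source of limited independence (cf. Joffe, 1974). For each non-root $i$, choose a surjection $\nu_i:\{1,\ldots,p\}\to\mathrm{pa}(i)$, and set

$$f_{ij}(x)=\sum_{r:\nu_i(r)=j}\chi_{ir}(x)\,\phi_0.$$

These effects are bounded, nonconstant and smooth as required. All are multiples of $\phi_0$, so $z_{irl}(X_j)=z_{irl}(\varepsilon_j)$.

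Fix the measurement times. For each non-root $i$ and each $r$, select an $l$ such that $\phi_{irl}$ vanishes at the $m$ times of curve $\nu_i(r)$. The selected scores $z_{irl}(\varepsilon_{\nu_i(r)})$ are independent standard normal variables, and are independent of all unselected scores. Each occurs in exactly one of the terms $\chi_{ir}(X_{\nu_i(r)})$. None affects the value of an error function at its measurement times.

Given the unselected scores, the terms $\chi_{ir}(X_{\nu_i(r)})$ are therefore independent copies of $\cos(2\pi U)$, with $U$ uniform on $[0,1]$. Hence the measured values have the joint law of

$$\varepsilon_i(t)+t\,\mathbf 1\{i\text{ is not a root}\}\sum_{r=1}^p\cos(2\pi U_{ir}),$$

where the $U_{ir}$ are independent uniform variables, independent of the errors. This law depends only on the roots. ∎

### A.4 | Proofs of Lemmas 1–3

We enlarge $s_0$ and $C$ when necessary. We repeatedly use that $Ce^{Cs}$ is eventually smaller than any fixed positive power of $1/\rho$.

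Write $W_k^0=G_k+\zeta_k$, where $G_k=F_k(t_0)$ and $\zeta_k=\varepsilon_k(t_0)+e_k$. For $\theta\in\Theta_i$, let $P_\theta$ and $Q_\theta$ have densities proportional to $e^{\theta\cdot W^0}$ and $e^{\theta\cdot\zeta}$ with respect to $P$. Write $E_\theta$ for expectation under $P_\theta$, so that $m_i(\theta)=E_\theta\Psi_i$.

Under $Q_\theta$, all errors and times remain independent. The error $\varepsilon_k$ has the law of $\varepsilon_k^{t_0,\theta_k}$, and the errors of nodes outside the support of $\theta$ keep their laws. Since $|\theta\cdot G|\le4dbs$,

$$e^{-Ls}\le dP_\theta/dQ_\theta\le e^{Ls},\qquad L=8db. \tag{12}$$

As $\theta_i=0$ and $|W_i|\le b+\|\varepsilon_i\|+|e_i|$, it follows that

$$\|m_i(\theta)\|\le E_\theta\|\Psi_i\|\le Ce^{Ls}. \tag{13}$$

*Proof of Lemma 1.* Let $S$ be the support of $\theta$, and put $Y=\sum_{k\in S\cup\{i\}}(\|X_k\|+|e_k|)$. This variable is independent of the times. Assumption 2 and the inequality $uz\le cz^2+u^2/(4c)$ give $Ee^{8sY}\le e^{Cs^2}$.

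Put $\xi=(1,\Psi_i)e^{\theta\cdot W}$ and $\xi^0=(1,\Psi_i)e^{\theta\cdot W^0}$. Then

$$\|\xi\|\le(1+\|\Psi_i\|)e^{\theta\cdot W}\le(1+Y+Y^2)e^{2sY}\le e^{4sY}.$$

The truncation in the weight $\omega$ therefore changes $\xi$ by at most $he^{8sY}$.

We may assume $h\le1-t_0$. The event that $T_k\in[t_0,t_0+h]$ for all $k\in S$ has probability $h^{|S|}$, and it is independent of $(Y,\xi^0)$. On this event $|\theta\cdot(W-W^0)|\le2sAh^cY$, so $\|\xi-\xi^0\|\le Ah^ce^{6sY}$. Hence

$$\|h^{-|S|}E\{\omega(1,\Psi_i)\}-E\xi^0\|\le h^ce^{Cs^2}.$$

Each vector $h^{-|S|}\omega_r(1,\Psi_{ri})$ has norm at most $h^{-2d-1}$. The distance of their average from its mean has expectation at most $h^{-2d-1}n^{-1/2}\le h$. Changing one subject changes this distance by at most $2h^{-2d-1}/n$. By the bounded differences inequality (McDiarmid, 1989), the distance exceeds $2h$ with probability at most $\exp(-nh^{4d+4}/2)$.

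Outside that event, the numerator and denominator of $m_i(\theta)$ are both estimated to within $3h^ce^{Cs^2}$. The denominator is at least $e^{-Ls}$ by Jensen's inequality. For large $C_1$, (13) then bounds the error of the ratio by

$$2e^{Ls}(1+Ce^{Ls})\cdot3h^ce^{Cs^2}\le\rho^7 .\qquad∎$$

*Proof of Lemma 2.* Put $\mu=\sum_{k\in\mathrm{pa}(i)}\mu_{ik}$, so that $\|\mu\|\le b$. Define

$$\psi(y)=\Big(|y|_2^2+E|\varepsilon_i|_2^2+Ee_i^2,\ \int_0^1y(t)K_t\,dt\Big),\qquad m_i^*=\psi(\mu).$$

The support of $\theta$ contains neither $i$ nor a descendant of $i$. Hence $(\varepsilon_i,e_i,T_i)$ is independent of $(F_i,\theta\cdot W^0)$. Since the errors are centred, $m_i(\theta)=E_\theta\psi(F_i)$.

The map $\psi$ is $(2b+1)$-Lipschitz on the ball of radius $b$. By the reproducing property, $\langle\psi(y)-\psi(\mu),(1,-2\mu)\rangle=|y-\mu|_2^2$. Consequently,

$$\frac{E_\theta|F_i-\mu|_2^2}{2b+1}\le\|m_i(\theta)-m_i^*\|\le(2b+1)E_\theta\|F_i-\mu\|. \tag{14}$$

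Write $F_i-\mu=\sum_{k\in\mathrm{pa}(i)}\Delta_k$, where $\Delta_k=f_{ik}(F_k+\varepsilon_k)-\mu_{ik}$. Under $Q_\theta$, the variables $F_k$ and $\varepsilon_k$ are independent. If $\theta_k\ge s$, then (4) and (12) give

$$E_\theta\|\Delta_k\|^2\le e^{Ls}\rho^{20}\le\rho^{18}.$$

In case (a), the right side of (14) is therefore at most $(2b+1)d\rho^9\le\rho^8$.

In case (b), $\varepsilon_j$ keeps its law under $Q_\theta$, and $Q_\theta$ is equivalent to $P$. Thus $E_{Q_\theta}|\Delta_j|_2^2\ge E_{Q_\theta}V_{ij}(F_j)\ge\beta^2\ge\rho$. Using (12) and $|x+y|_2^2\ge|x|_2^2/2-|y|_2^2$, we obtain

$$E_\theta|F_i-\mu|_2^2\ge\tfrac12e^{-Ls}\rho-d^2\rho^{18}\ge2(2b+1)\rho^2 .$$

The left inequality in (14) completes the proof. ∎

*Proof of Lemma 3.* Let $\theta=s1_{S\setminus\{j\}}$. By the choice of $j$, the variable $\zeta_j$ is independent of $(\Psi_i,G_j,\theta\cdot W^0)$. Its moment generating function cancels, leaving

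$$g(u)=E_\theta(\Psi_ie^{uG_j})/E_\theta e^{uG_j}.$$

For a unit vector $z$, define

$$a(u)=E_\theta\{\langle z,\Psi_i-g(s)\rangle e^{uG_j}\}=\langle z,g(u)-g(s)\rangle E_\theta e^{uG_j}.$$

Let $\tau=\max_l\|g(u_l)-g(s)\|$. Since $|G_j|\le b$, we have $|a(u_l)|\le e^{2bs}\tau$. By (13), $|a^{(N+1)}(u)|\le Cb^{N+1}e^{(L+2b)s}$ on $[0,2s]$.

Interpolate $a$ at $u_0,\ldots,u_N$. The moduli of the Lagrange basis polynomials at zero sum to at most

$$\sum_{l=0}^N\frac{(2N)^N}{l!\,(N-l)!}=\frac{(4N)^N}{N!}\le(4e)^N.$$

The Lagrange remainder formula now gives

$$|a(0)|\le(4e)^Ne^{2bs}\tau+Ce^{(L+2b)s}\Big(\frac{2ebs}{N+1}\Big)^{N+1}.$$

Recall that $N=\lceil\log(1/\rho)\rceil$ is of order $s^2$. As $\log(4e)<2.4$, the first term is at most $\rho^{-3}\tau$ for large $s$. For large $s$ we also have $2ebs/(N+1)\le e^{-4}$, so the second term is at most $Ce^{(L+2b)s}\rho^4\le\rho^3$. Finally, $a(0)=\langle z,g(0)-g(s)\rangle$, and $z$ was arbitrary. ∎

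### A.5 | Proof of Theorem 3

The condition on $s$ gives $\rho\le\beta^2$, and we may assume $\rho\le1/10$.

Every argument of $\widehat m_i$ that the algorithm can use is either $s1_R$ with $|R|\le2d$, or one of the vectors in (7). Over all $i$, there are at most $\{1+d(N+1)\}p^{2d+1}$ of them. By Lemma 1 and a union bound, for large $C_2$, all their estimation errors are at most $\rho^7$ with probability at least $1-\delta$. Work on this event, and fix a node $i$ satisfying Assumption 3.

*First, no admissible set contains a descendant of $i$.* Suppose that $S$ does. The last member $j$ of $S\cup\{i\}$ in a topological order then belongs to $S$, and has no descendant in $S\cup\{i\}$. By the first inequality in (7), the maximum in Lemma 3 is at most $\rho^6+2\rho^7\le2\rho^6$. Thus

$$J_i(S,j)\le3\rho^3+2\rho^7<\rho^2,$$

which contradicts the second inequality in (7).

*Second, the statistic $J_i$ is correct once all parents are included.* Let $R\subseteq\mathtt O\setminus\{i\}$ contain $\mathrm{pa}(i)$, contain no descendant of $i$, and have at most $2d$ members. Let $j\in R$. If $j$ is a parent, Lemma 2 gives $J_i(R,j)\ge2\rho^2-\rho^8-2\rho^7$. Otherwise, it gives $J_i(R,j)\le2\rho^8+2\rho^7$. Hence

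$$J_i(R,j)\ge\rho^2\quad\Longleftrightarrow\quad j\in\mathrm{pa}(i). \tag{15}$$

*Third, $\mathrm{pa}(i)$ is admissible, and every other admissible set omits a parent.* For $S=\mathrm{pa}(i)$, Lemma 2(a) bounds the maximum in (7) by $2\rho^8+2\rho^7\le\rho^6$. The second inequality in (7) follows from (15). By the first claim and (15), no proper superset of $\mathrm{pa}(i)$ is admissible.

Now consider Step 2. The current set $\widehat S$ is always admissible, so $\widehat S\cup S$ contains no descendant of $i$. When the pass reaches $S=\mathrm{pa}(i)$, either $\widehat S$ already equals it, or $\widehat S$ omits a parent and is replaced, by (15). Once $\widehat S=\mathrm{pa}(i)$, (15) rules out any further replacement. This proves $\widehat{\mathrm{pa}}(i)=\mathrm{pa}(i)$.

For the smallest permitted $s$, we have $e^{C_2s^2}\le e^{C_2s_0^2}\beta^{-40C_2/c}\le(2/\beta)^{C_3}$, which gives (8). ∎

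### A.6 | Proof of Proposition 3

Use the errors (1) with a fixed sequence $(\lambda_l)$, and standard normal measurement errors. For $j=2,\ldots,p$, let model $j$ have the single edge $j\to1$, with effect $a\beta e^{-\|x\|^2}\phi_0$. Choose the constant $a$ so that the strength equals $\beta$. By Proposition 1(b), the assumptions hold with fixed constants.

For one complete observation, the Kullback–Leibler divergence of model $j$ from the model without edges is at most $a^2\beta^2/(2\lambda_0)$. The mutual information between a uniformly chosen index $j$ and the sample is therefore at most $na^2\beta^2/(2\lambda_0)$. Fano's inequality gives the claim. ∎
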